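# A Short Proof of the Consistency Theorem for Rank-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Azari Soufiani, Chen, Parkes and Xia that characterizes when a rank-breaking yields a consistent Generalized Method-of-Moments (GMM) estimator for the Plackett-Luce model. The main step is a divisibility argument: one moment equation, tested with all weights but one equal, forces each position to be compared with all later positions or with none. The known classification of consistent breakings follows at the same time, and the only outside theorem we use is the law of large numbers. The argument also repairs a step in the original proof, which an example shows to be invalid.

## 1 Introduction

Rank aggregation asks for one assessment of a set of alternatives, given the rankings reported by many agents. A common statistical approach is to fit the Plackett-Luce model (PL for short) [6, 8], which gives each alternative a weight. For data consisting of pairwise comparisons, Negahban et al. [7] showed that the weights can be estimated by the stationary distribution of a Markov chain.

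Azari Soufiani, Chen, Parkes and Xia [1] extended this method to full rankings. A graph on positions, called a *breaking*, selects comparisons from each ranking, and a GMM estimator is computed from them. Their main theorem [1, Theorem 3] states that three properties of a breaking are equivalent: the estimator is consistent, the expected moment vanishes at the true parameter, and the selected comparisons have the correct odds for every pair of alternatives.

Azari Soufiani, Parkes and Xia [2] later classified the consistent breakings as the unions of position-$k$ breakings; see also the account by Khetan and Oh [4]. Zhao and Xia [9, Theorem 6] obtained the corresponding classification for a composite likelihood estimator with weighted breakings.

**Our Contributions.** We prove the whole of [1, Theorem 3], together with the classification, in about a page. The proof differs from the original in two places.

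First, [1] derives consistency from a general theorem of Hansen [3] by checking six assumptions and three premises. We simply pass to the limit in a linear system. This gives both directions at once, with almost sure convergence.

Second, [1] deduces the pairwise odds from the moment condition by appealing to uniqueness of solutions at a fixed parameter. That deduction is not valid: in Example 1, the moment condition holds at a parameter where the odds are wrong. The theorem is nevertheless true, because consistency concerns all parameters. We prove the missing implication by showing that the number of edges from position $k$ to the $m-k$ later positions is divisible by $m-k$.

The closest argument to this last step is that of Zhao and Xia [9]. It proceeds by induction on $m$, restricts the breaking to smaller ranges of positions, subtracts a union of position-$k$ breakings, and rules out the remaining edge $\{1,m\}$. We need one identity about vertex degrees, with no induction on $m$, restriction lemma or special case. Their argument also covers real edge weights, whereas ours is for the unweighted breakings of [1].

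To our knowledge, the divisibility argument and Example 1 are new. The other ingredients are not. Lemma 1 is the standard existence and uniqueness of a stationary distribution [5], also used in [1], and the limit-point argument is routine. The computation for position-$k$ breakings is the conditioning argument of [1, Proposition 1]. We prove all of them in full.

## 2 Preliminaries

Let $c_1,\dots,c_m$ be the alternatives, where $m\ge2$. Let $\Omega$ be the set of vectors in $\mathbb R^m$ with positive entries summing to $1$, and let $\bar\Omega$ be its closure. Under PL with parameter $\vec\gamma^*\in\Omega$, a ranking $d$ is filled in from position $1$ to position $m$. At each step, a remaining alternative $c_i$ is picked with probability proportional to $\gamma_i^*$. The data $D=(d_1,\dots,d_n)$ consist of independent rankings of this kind.

**Definition 1** ([1]). A *breaking* is a non-empty set $G$ of edges on the positions $\{1,\dots,m\}$. Given $G$, we use the following notation.

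- $P_G(d)$ is an $m\times m$ matrix. For $i\ne j$, its $(i,j)$ entry is $1$ if $d$ ranks $c_i$ above $c_j$ and their positions form an edge of $G$, and is $0$ otherwise. The diagonal entries make every column sum to zero.
- $g_G(d,\vec\gamma)=P_G(d)\vec\gamma$ and $P_G(D)=\frac1n\sum_{r=1}^nP_G(d_r)$.
- $\mathrm{GMM}_G(D)$ is the set of minimizers of $\|P_G(D)\vec\gamma\|_2$ over $\vec\gamma\in\Omega$.

We call $G$ *consistent at $\vec\gamma^*$* if, for each $\varepsilon>0$, the probability that $\mathrm{GMM}_G(D)$ is non-empty and lies within $\varepsilon$ of $\vec\gamma^*$ tends to $1$ as $n\to\infty$. As in [1], $G$ is *consistent* if this holds at every $\vec\gamma^*\in\Omega$.

Write $Q=E_{d|\vec\gamma^*}[P_G(d)]$. Its columns sum to zero, so

$$\big(E_{d|\vec\gamma^*}[g_G(d,\vec\gamma^*)]\big)_i=(Q\vec\gamma^*)_i=\sum_{j\ne i}\big(Q_{ij}\gamma_j^*-Q_{ji}\gamma_i^*\big).\tag{1}$$

Its off-diagonal entries are positive, because $G$ has an edge and every ranking has positive probability.

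For $1\le k<m$, the *position-$k$ breaking* is $G_P^k=\{\{k,l\}:l>k\}$. (The formula printed in [1] allows all $l\neq k$, but the proof there uses $l>k$, as does [9].)

## 3 Consistent Breakings for the Plackett-Luce Model

In this section we state the theorem and its consequences, and then explain the role of its quantifiers. The proof is in Appendix A.

### 3.1 Consistency

The equivalence of conditions 1, 2 and 3 below is [1, Theorem 3]. Condition 4 is the classification of [2].

**Theorem 1.** *For any breaking $G$, the following conditions are equivalent.*

1. *$G$ is consistent.*
2. *For all $\vec\gamma^*\in\Omega$, we have $E_{d|\vec\gamma^*}[g_G(d,\vec\gamma^*)]=0$.*
3. *For all $\vec\gamma^*\in\Omega$ and all $i\ne j$,*
$$\frac{\Pr(c_i\succ c_j\mid\{\mathrm{Pos}(c_i,d),\mathrm{Pos}(c_j,d)\}\in G)}{\Pr(c_j\succ c_i\mid\{\mathrm{Pos}(c_i,d),\mathrm{Pos}(c_j,d)\}\in G)}=\frac{\gamma_i^*}{\gamma_j^*}.\tag{2}$$
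4. *$G$ is a union of position-$k$ breakings.*

*Moreover, for each fixed $\vec\gamma^*$, $G$ is consistent at $\vec\gamma^*$ if and only if $E_{d|\vec\gamma^*}[g_G(d,\vec\gamma^*)]=0$, and the convergence is then almost sure.*

Here $\mathrm{Pos}(c_i,d)$ is the position of $c_i$ in $d$, so the left side of (2) equals $Q_{ij}/Q_{ji}$.

The breakings $G_P^1,\dots,G_P^{m-1}$ partition the edges of the complete graph. Two consequences can therefore be read off from condition 4. They recover Theorem 4, Proposition 1 and Corollary 3 of [1].

**Corollary 1.** *Any non-empty union, intersection or difference of consistent breakings is consistent.*

**Corollary 2.** *The full breaking $\bigcup_lG_P^l$, the top-$k$ breakings $\bigcup_{l\le k}G_P^l$, the bottom-$k$ breakings $\bigcup_{l>m-k}G_P^l$ with $k\ge2$, and the position-$k$ breakings are consistent. For $m\ge3$, the adjacent breaking $\{\{l,l+1\}:l<m\}$ is not.*

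### 3.2 A Fixed Parameter

Conditions 1 and 2 are equivalent one parameter at a time. Conditions 2 and 3 are not, so a proof of their equivalence has to use the quantifier over $\vec\gamma^*$.

**Example 1.** Let $m=7$ and $\vec\gamma^*=(2,3,1,1,1,1,1)/10$. Writing $kl$ for the edge $\{k,l\}$, let

$$G=\{15,\ 23,\ 24,\ 25,\ 26,\ 34,\ 37,\ 46,\ 47,\ 57\}.$$

Then $Q\vec\gamma^*=0$, so $G$ is consistent at $\vec\gamma^*$. However, $Q_{12}/Q_{21}=36/55\ne2/3$, so (2) fails.

The calculation is in Appendix B. It is not used in the proof of Theorem 1.

## 4 Future Work

Example 1 shows that an inconsistent breaking can recover a non-uniform parameter through cancellation among its pairwise biases. It would be interesting to describe the set of such parameters for a given breaking, and to decide when it is finite.

## A Proof of Theorem 1

*Proof.* We begin with a fact from linear algebra, and then show $1\Leftrightarrow2$ and $2\Rightarrow4\Rightarrow3\Rightarrow2$.

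**Lemma 1.** *Let $A$ be an $m\times m$ matrix with positive off-diagonal entries and zero column sums. Then $A\vec x=0$ has exactly one solution in $\bar\Omega$, and this solution lies in $\Omega$.*

*Proof.* The matrix is singular because its columns sum to zero. Take any non-zero $\vec x$ in its kernel, with sign chosen so that $S=\{i:x_i>0\}$ is non-empty. Then

$$0=\sum_{i\in S}(A\vec x)_i=\sum_{i\in S,\ j\notin S}(A_{ij}x_j-A_{ji}x_i).$$

Every term on the right is negative, so the sum is empty and all entries of $\vec x$ are positive. Normalizing $\vec x$ gives a solution in $\Omega$. We have also shown that no non-zero kernel vector has entries summing to zero, so two solutions in $\bar\Omega$ must coincide. $\square$

**$1\Leftrightarrow2$.** Fix $\vec\gamma^*$, and let $\vec\pi$ be the solution given by Lemma 1 for $Q$. By the strong law of large numbers, $P_G(D)\to Q$ almost surely. On this event, Lemma 1 applies to $P_G(D)$ for all large $n$. Thus $\mathrm{GMM}_G(D)$ is a single point $\vec\gamma_n$, and $P_G(D)\vec\gamma_n=0$.

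Every limit point of $(\vec\gamma_n)$ in the compact set $\bar\Omega$ solves $Q\vec x=0$, so $\vec\gamma_n\to\vec\pi$. Hence $G$ is consistent at $\vec\gamma^*$ exactly when $\vec\pi=\vec\gamma^*$, that is, when $Q\vec\gamma^*=0$. This also proves the last sentence of the theorem.

**$2\Rightarrow4$.** Let $a_k$ and $b_k$ be the numbers of neighbors of position $k$ in $G$ that come after it and before it, respectively. For $t>0$, take $\vec\gamma^*$ proportional to $(t,1,\dots,1)$, and let $K$ be the position of $c_1$. Since $c_1$ wins $a_K$ of the selected comparisons and loses $b_K$, the first coordinate of condition 2 reads

$$E[a_K]=t\,E[b_K].\tag{3}$$

We expand both sides in the tail probabilities

$$s_k(t)=\Pr(K>k)=\prod_{l=1}^k\frac{m-l}{t+m-l},\qquad 1\le k<m.$$

If $c_1$ is still available at step $k$, the odds that it is picked are $t$ to $m-k$. So $\Pr(K=k)=t\,s_k(t)/(m-k)$ for $k<m$. Also $a_m=0$, and $b_K=\sum_{k<K}(b_{k+1}-b_k)$ because $b_1=0$. After division by $t$, equation (3) becomes

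$$\sum_{k=1}^{m-1}\frac{a_k}{m-k}\,s_k(t)=\sum_{k=1}^{m-1}(b_{k+1}-b_k)\,s_k(t)\qquad\text{for all }t>0.$$

The functions $s_k$ are linearly independent, since $s_k(t)$ is asymptotic to a positive multiple of $t^{-k}$ as $t\to\infty$. Therefore

$$\frac{a_k}{m-k}=b_{k+1}-b_k .$$

The left side lies in $[0,1]$ and the right side is an integer. So $a_k$ is $0$ or $m-k$: position $k$ is joined to none of the later positions or to all of them. This is condition 4.

**$4\Rightarrow3$.** Let $G=\bigcup_{k\in I}G_P^k$. Let $R_k$ be the set of alternatives available at step $k$, and let $W_k$ be their total weight. The breaking $G_P^k$ records $c_i\succ c_j$ exactly when both lie in $R_k$ and $c_i$ is picked at step $k$. Conditioning on $R_k$ gives

$$Q_{ij}=\gamma_i^*\sum_{k\in I}E\left[\frac{\mathbf 1\{c_i,c_j\in R_k\}}{W_k}\right].$$

The sum is symmetric in $i$ and $j$, so $Q_{ij}/Q_{ji}=\gamma_i^*/\gamma_j^*$.

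**$3\Rightarrow2$.** Under condition 3, every term on the right side of (1) is zero. $\square$

## B Calculation for Example 1

We use the unnormalized weights $\vec w=(2,3,1,1,1,1,1)$. The probability of a ranking is $6/(T_1\cdots T_7)$, where $T_h$ is the total weight of its bottom $h$ alternatives.

For positions $k<l$, put $u=8-k$ and $v=8-l$. If $c_1$ is at $k$ and $c_2$ is at $l$, then the $T_h$ are the numbers $1,\dots,10$ with $v,v+1,u+2$ omitted. If the two alternatives are exchanged, the omitted numbers are $v,u+1,u+2$. The other alternatives can be placed in $5!$ ways, and $6\cdot5!/10!=1/5040$. Writing $K_i$ for the position of $c_i$, we obtain

$$\Pr(K_1=k,K_2=l)=\frac{v(v+1)(u+2)}{5040},\qquad \Pr(K_2=k,K_1=l)=\frac{v(u+1)(u+2)}{5040}.$$

Summing over the edges of $G$ in the order listed gives

$$\begin{aligned}
5040\,Q_{12}&=108+240+160+96+48+140+14+36+12+10=864,\\
5040\,Q_{21}&=216+280+224+168+112+168+42+60+30+20=1320.
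\end{aligned}$$

Thus $Q_{12}/Q_{21}=36/55$. The same formulas give the marginal distributions, which we list with the degrees $a_k,b_k$ from Appendix A.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $a_k$ | 1 | 4 | 2 | 2 | 1 | 0 | 0 |
| $b_k$ | 0 | 0 | 1 | 2 | 2 | 2 | 3 |
| $5040\Pr(K_1=k)$ | 1008 | 992 | 920 | 800 | 640 | 448 | 232 |
| $5040\Pr(K_2=k)$ | 1512 | 1218 | 930 | 660 | 420 | 222 | 78 |

By (1),

$$\begin{aligned}
(Q\vec w)_1&=E[a_{K_1}]+2Q_{12}-2E[b_{K_1}]=\frac{9056+2\cdot864-2\cdot5392}{5040}=0,\\
(Q\vec w)_2&=E[a_{K_2}]+Q_{21}-3E[b_{K_2}]=\frac{9984+1320-3\cdot3768}{5040}=0.
\end{aligned}$$

The other five coordinates of $Q\vec w$ are equal by symmetry, and all seven sum to zero. Hence $Q\vec\gamma^*=0$.
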